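# More Data Hurt in Every Order: The Lowest Double Descent Peak of the Least Squares Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the "more data hurt" phenomenon disappears when the training points are presented in a well-chosen order. For $N$ isotropic Gaussian points in dimension $p$, a fixed order produces a risk peak of size $\sigma^2p$. We prove that, over a wide range of $N$, the best of the $N!$ orders has peak
$$\Big(\frac{3\sqrt3}{8}+o_P(1)\Big)\frac{\sigma^2p}{\sqrt{\log\binom Np}},$$
which is about $0.55\,\sigma^2\sqrt p$ when $N=2p$. We also find the smallest attainable risk at each sample size near the interpolation threshold. All orders with the lowest peak follow one explicit learning curve, which is strictly suboptimal away from the peak. An order in which more data never hurt requires a pool of size exponential in $p$, and a sufficiently large exponential pool contains one.

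## 1 Introduction

The prediction risk of the minimum-norm least squares estimator rises sharply as the sample size $n$ approaches the number of features $p$ (Hastie et al., 2022; Nakkiran, 2019). Li, Xie and Wang (2020) prove central limit theorems for this risk, conditionally on the design. They fix $p$, let $n$ vary, and compare confidence intervals to conclude that more data hurt for most designs.

A conditional risk depends on which points have been used. Suppose that a pool of $N>p$ feature vectors is available and their labels are acquired one at a time. The pool has $N!$ learning curves, all with the same endpoints, and the confidence intervals describe a typical one. **Do more data hurt in every order? If so, how little can they hurt, and what does the best curve look like?**

Every order passes through $n=p$. However, there are exponentially many choices for the first $p$ points, so the answer depends on very unlikely designs and cannot be read from a central limit theorem. The relevant scale turns out to be $\sqrt L$, where $L=\log\binom Np$. Our findings are as follows.

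- The lowest peak is asymptotic to $\frac{3\sqrt3}{8}\sigma^2p/\sqrt L$ (Theorem 4.1). For $N$ proportional to $p$, reordering lowers the peak from order $p$ to order $\sqrt p$, and no further.
- At sample size $p\pm x\sqrt L$, the best subset has risk asymptotic to $\Phi(x)\sigma^2p/\sqrt L$ for an explicit function $\Phi$ (Theorem 4.2).
- No single order achieves this envelope. Every order with asymptotically lowest peak follows a second explicit curve $\Psi$, and $\Psi(x)>\Phi(x)$ for all $x>0$ (Theorem 4.3).
- Monotone learning curves first appear when $\log N$ is of order $p$ (Theorem 4.4). For $N=O(p)$, the lowest peak diverges for every atomless entry distribution with a finite fourth moment (Theorem 4.5).

## 2 Related work

**Double Descent.** Loog, Viering and Mey (2019) study non-monotone learning curves. Holzmüller (2021) shows that the peak in expected risk occurs for a very wide class of i.i.d. designs. The closest work to our question is Shoham and Avron (2020). They suggest that carefully curated data should never hurt, and give a greedy rule for selecting from a pool. The rule sometimes mitigates the peak in their experiments, but they give no proof of this. Our results determine what any such rule can achieve on an isotropic Gaussian pool.

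**Subset Selection.** Minimizing the risk at $n=p$ is the saturated A-optimal design problem. Greedy removal and volume sampling give a square submatrix with $\|X_S^{-1}\|_F^2\le (N-p+1)\|X^+\|_F^2$ (de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013). See Kozyrev and Osinsky (2026) for recent developments. For our Gaussian pools this guarantee is $(1+o_P(1))p$, which exceeds the true optimum by a factor of order $\sqrt L$. Shmalo (2026) and Yang, Wen and Shmalo (2026) treat the opposite extreme, the exponential scale of the *worst* square submatrix.

**Random Matrix Theory.** Zhu and Lu (2026) study the upper tail of the ridgeless risk. We need its lower tail near $n=p$. For complex Wishart matrices with $n-p$ fixed, the corresponding Laplace transform has been analysed through Painlevé III (Chen and Chen, 2015). We treat real matrices with growing $|n-p|$ through the bidiagonal model (Silverstein, 1985; Dumitriu and Edelman, 2002).

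Our existence proof is a weighted second moment argument, in the spirit of Achlioptas and Peres (2004), but with weights of both signs. We localize the weights by finite propagation speed, an idea of Cheeger, Gromov and Taylor (1982). The proof of Theorem 4.3 uses the change of variables behind loop equations (Johansson, 1998) and the leave-one-out method (Silverstein and Bai, 1995).

Section 3 sets up the problem, Section 4 states the results, and Section 5 evaluates them in examples. All proofs are in the appendix.

## 3 Preliminaries

### 3.1 Problem, data and estimator

The pool is an $N\times p$ matrix $X$, with $N>p$, whose rows $x_i^\top$ are independent with mean zero and covariance $I_p$. The labels are $y_i=\beta^\top x_i+\epsilon_i$. The noise variables are i.i.d., independent of $(X,\beta)$, with mean zero and variance $\sigma^2>0$. For $S\subset\{1,\dots,N\}$, let $X_S$ consist of the rows indexed by $S$. The min-norm estimator trained on $S$ is $\hat\beta_S=X_S^+y_S$.

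An *order* is a permutation $\pi$ of the pool, and $S_n^\pi=\{\pi(1),\dots,\pi(n)\}$. It may depend on the whole pool, but not on the noise.

### 3.2 Bias, variance and risk

Write $T(M)=\|M^+\|_F^2$. Both conditional risks considered by Li, Xie and Wang (2020) have the form
$$R(S)=B(S)+\sigma^2T(X_S).$$
Given $X$ and $\beta$, the bias is $B(S)=\beta^\top(I-X_S^+X_S)\beta$, and we put $r=\|\beta\|$. Given $X$ only, with $\beta\sim N(0,r^2I_p/p)$ independent of $X$, it is $B(S)=r^2(1-\operatorname{rank}(X_S)/p)$. We call the latter risk the *averaged risk*. The constants $r,\sigma>0$ are fixed, and the results apply to both risks unless stated otherwise.

The height of the peak is $H(\pi)=\max_{0\le n\le N}R(S_n^\pi)$. Suppose that any $p$ rows are linearly independent, which holds almost surely below. Then $T(X_{S_n^\pi})$ is nondecreasing for $n\le p$ by interlacing. It is nonincreasing for $n\ge p$ because $X_S^\top X_S$ increases with $S$. Since $0\le B(S)\le r^2$,
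$$\sigma^2T(X_{S_p^\pi})\le H(\pi)\le\sigma^2T(X_{S_p^\pi})+r^2.\tag{1}$$

## 4 Main Results

There are three difficulties. First, we need the exact exponential cost of an unusually small risk near the threshold. Second, a union bound only shows what is impossible. Two typical subsets can share a fixed proportion of their points, so it is not clear that an event of probability slightly above $e^{-L}$ occurs for any subset. Proposition A.2 gives a general criterion for this. Third, an order couples different sample sizes. To handle this we identify the small singular values of every nearly optimal square submatrix, and show that they determine the rest of the curve.

### 4.1 Assumptions and more notations

All limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one. We use the following assumptions.

- **(G)** The entries of $X$ are i.i.d. $N(0,1)$.
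- **(M)** The entries of $X$ are i.i.d. from a fixed atomless law with mean zero, variance one and finite fourth moment.
- **(P)** $\liminf N/p>1$ and $\log N=p^{o(1)}$.

Condition (P) covers proportional and polynomial pools. It implies $L\asymp p\log(eN/p)=p^{1+o(1)}$.

For $x\ge0$ and $c>0$, define
$$\tau(x,c)=\frac{x+3c}{(x+2c)^2},\qquad I(x,c)=\frac12\int_0^c\frac{\lambda(x+6\lambda)}{x+2\lambda}\,d\lambda=\frac{3c^2}4-\frac{xc}2+\frac{x^2}4\log\Big(1+\frac{2c}x\Big),$$
where the last term is zero at $x=0$. As functions of $c$, $\tau$ is strictly decreasing and $I$ is strictly increasing. Let $c_x$ solve $I(x,c_x)=1$, so that $c_0=2/\sqrt3$. Put
$$\Phi(x)=\tau(x,c_x),\qquad \Psi(x)=\frac{v+c_0}{v^2}\quad\text{with}\quad v=\frac{x+c_0+\sqrt{(x+c_0)^2+8c_0^2}}2.$$
Then $\Phi(0)=\Psi(0)=3\sqrt3/8$.

### 4.2 Asymptotics of the best order

**Theorem 4.1.** *Suppose that (G) and (P) hold. Then*
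$$\frac{\sqrt L}{\sigma^2p}\,\min_\pi H(\pi)\xrightarrow{P}\frac{3\sqrt3}8.$$

By comparison, the peak of a fixed order is of order $p$ in probability (Edelman, 1988; Szarek, 1991). We next optimize each sample size separately.

**Theorem 4.2.** *Suppose that (G) and (P) hold, and that $|n-p|/\sqrt L\to x\in[0,\infty)$. Then*
$$\frac{\sqrt L}{\sigma^2p}\,\min_{|S|=n}R(S)\xrightarrow{P}\Phi(x).$$

The minimizers at different sizes need not be nested. In fact, minimizing the peak leaves no freedom elsewhere on this scale.

**Theorem 4.3.** *Suppose that (G) and (P) hold. Let $\pi$ be any data-dependent order with $H(\pi)/\min_{\pi'}H(\pi')\xrightarrow{P}1$. Then*
$$\max_{0\le n\le N}\bigg|\frac{\sqrt L}{\sigma^2p}R(S_n^\pi)-\Psi\Big(\frac{|n-p|}{\sqrt L}\Big)\bigg|\xrightarrow{P}0.$$
*Moreover, $\Psi(x)>\Phi(x)$ for every $x>0$.*

**Remark 4.1.** The peak is thus spread over a window of width $\sqrt L$. Once the first $p$ points form an optimal set, rearranging them or the remaining points does not change the limiting curve. In particular, no order is asymptotically optimal both at $p$ and at $p\pm x\sqrt L$ for a fixed $x>0$.

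### 4.3 Exponential pools and non-Gaussian data

**Theorem 4.4.** *Suppose that (G) holds.*

*(i) If $\log N\le p/5$, then with high probability every order satisfies*
$$R(S_p^\pi)\ge\frac{\sigma^2}{17}\sqrt{\frac p{\log N}}.$$
*Hence, if also $\log N<\sigma^4p/(289r^4)$, any $p$ points are worse than no data at all.*

*(ii) If $\liminf p^{-1}\log N>\frac12(2+\sigma/r)^2$, then with high probability there is an order whose averaged risk is nonincreasing on $0\le n\le N$.*

**Theorem 4.5.** *Suppose that (M) holds and $N\le Cp$. There is $\alpha=\alpha(C)>0$ such that, with high probability, $\min_\pi H(\pi)\ge\alpha\sigma^2p^{1/3}$.*

**Remark 4.2.** For $n\ge p$, an invertible linear transformation of the training and test features does not change the prediction risk. All the lower bounds on the peak therefore hold for any positive definite covariance.

**Remark 4.3.** The sharp limits are proved only under (G) and (P). We do not claim that the constants in Theorem 4.4 or the exponent in Theorem 4.5 are optimal. The proof of Theorem 4.1 gives no efficient algorithm for finding the best order.

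## 5 Examples

The following values are evaluations of the limiting formulas, not simulations.

**Example 1.** If $N=2p$, then $L\sim2p\log2$ and the lowest peak is asymptotic to about $0.552\,\sigma^2\sqrt p$. If $N=p^2$, it is asymptotic to about $0.650\,\sigma^2\sqrt{p/\log p}$. Squaring the pool size gains only a factor of order $\sqrt{\log p}$.

**Example 2.** The table gives the risk at $n=p\pm x\sqrt L$ in units of $\sigma^2p/\sqrt L$.

| $x$ | 0 | 1 | 2 | 4 |
|---|---|---|---|---|
| fixed order, expected risk $1/x$ | $\infty$ | 1.000 | 0.500 | 0.250 |
| any order with lowest peak, $\Psi(x)$ | 0.650 | 0.455 | 0.338 | 0.214 |
| best subset, $\Phi(x)$ | 0.650 | 0.371 | 0.266 | 0.172 |

## A Proof of Theorem 4.1 and Theorem 4.2

We use Lemma 1 of Laurent and Massart (2000). For weights $w_i\ge0$, independent standard normals $\gamma_i$ and $W=\sum w_i(\gamma_i^2-1)$,
$$P\big(W\ge2\|w\|_2\sqrt z+2\|w\|_\infty z\big)\le e^{-z},\qquad P\big(W\le-2\|w\|_2\sqrt z\big)\le e^{-z}.\tag{2}$$

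### A.1 The lower tail of the variance

**Lemma A.1.** *Let $m\to\infty$ and $k=m^{1/2+o(1)}$. Let $q=xk$ be a nonnegative integer and $G$ an $m\times(m+q)$ standard Gaussian matrix. Uniformly for bounded $x$ and for $c$ in compact subsets of $(0,\infty)$,*
$$\log P\big(T(G)\le\tau(x,c)\,m/k\big)=-k^2\big(I(x,c)+O(m^{-1/10})\big).$$

*Proof.* Put $\varepsilon=m^{-1/10}$ and $t=\tau(x,c)m/k$. The singular values of $G$ are distributed as those of a bidiagonal matrix with diagonal $\sqrt{a_m},\dots,\sqrt{a_1}$ and off-diagonal $\sqrt{b_{m-1}},\dots,\sqrt{b_1}$, where $a_l\sim\chi^2_{l+q}$ and $b_l\sim\chi^2_l$ are independent (Silverstein, 1985). Inverting this matrix, we may take
$$T=\sum_{1\le i\le j\le m}\frac1{a_j}\prod_{l=i}^{j-1}\frac{b_l}{a_l}.\tag{3}$$

Define $\lambda(u)>0$ on $(0,1]$ by $\lambda(x+2\lambda)^2=u\,c(x+2c)^2$. Then
$$\frac{d\log\lambda}{d\log u}=\frac{x+2\lambda}{x+6\lambda}\in\Big[\frac13,1\Big],\qquad\lambda\le cu^{1/3}\le x+2\lambda.$$
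Changing variables from $u$ to $\lambda$ gives $\int_0^1(x+2\lambda)^{-1}du=\tau$ and $\int_0^1\lambda^2/(2u)\,du=I$. Both integrands are $O(u^{-1/3})$, with logarithmic derivative $O(1/u)$. Set $\lambda_l=k\lambda(l/m)$ and $\theta_l=(q+2\lambda_l)/l$. Comparing sums with integrals,
$$(1-O(\varepsilon))t\le\sum_{m^{0.8}\le l\le m}\frac1{l\theta_l}\le\sum_{l\le m}\frac1{l\theta_l}\le t,\qquad\sum_{l\le m}\frac{\lambda_l^2}{2l}=k^2(I+O(\varepsilon)).\tag{4}$$
The sequence $l\theta_l$ increases, while $\theta_l$ and $\lambda_l/l$ decrease. For $l\ge m^{0.8}/2$ we have $m^{-0.5+o(1)}\le\theta_l\le m^{-0.3+o(1)}$.

*Upper bound.* Keep only the terms of (3) with $j\ge m^{0.8}$ and $j-i\le m^{0.6}$. For these terms put $w_{ij}=j^{-1}e^{-\theta_j(j-i)}$, and put $w_{ij}=0$ otherwise. Let $\xi_l=\log(a_l/b_l)$. From $e^y\ge1+y$ and $\log y\le y-1$,
$$\frac1{a_j}\prod_{l=i}^{j-1}\frac{b_l}{a_l}\ge w_{ij}\Big\{1+\theta_j(j-i)-\Big(\frac{a_j}j-1\Big)-\sum_{l=i}^{j-1}\xi_l\Big\}.$$
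For $j\ge m^{0.8}$, both $u_j=\sum_iw_{ij}$ and $\sum_iw_{ij}\theta_j(j-i)$ equal $(1+O(\varepsilon))/(j\theta_j)$. Hence
$$T\ge(2-O(\varepsilon))t-\sum_ju_j\Big(\frac{a_j}j-1\Big)-\sum_lv_l\xi_l,\qquad v_l=\sum_{i\le l<j}w_{ij}.$$
Here $v_l=0$ for $l<m^{0.8}/2$. Since $\sum_{d\ge1}de^{-d\theta}\le\theta^{-2}$, we also have $0\le v_l\le(1+O(\varepsilon))/(l\theta_l^2)$.

The first random sum has mean $O(\varepsilon t)$ and weights $u_j/j=O(t\,m^{-26/15})$. By (2) it is at most $O(\varepsilon t)$, except with probability $e^{-m^{3/2}}$. Outside that event, $T\le t$ implies $\sum v_l\xi_l\ge(1-O(\varepsilon))t$.

Let $s=k^3c(x+2c)^2/(2m)$, so that $s/(l\theta_l^2)=\lambda_l/2$. Then $st=O(k^2)$, and (4) gives
$$st\ge\sum_l\frac{q\lambda_l+2\lambda_l^2}{2l}.$$
Let $\psi$ be the digamma function. For $l\ge m^{0.8}/2$ and $0\le y=O(k)$,
$$\log\mathbb Ee^{y\xi_l}=\int_0^y\Big\{\psi\Big(\frac{l+q}2+z\Big)-\psi\Big(\frac l2-z\Big)\Big\}dz\le(1+O(\varepsilon))\frac{qy+2y^2}l.$$
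Taking $y=sv_l$ yields
$$\log\mathbb Ee^{s\sum v_l\xi_l}\le\sum_l\frac{q\lambda_l+\lambda_l^2}{2l}+O(\varepsilon k^2).$$
Chernoff's inequality and (4) prove the upper bound.

*Lower bound.* Put $h_l=\min(\lambda_l/l,1)$. Let $\tilde P$ be the product law with $a_l\sim e^{h_l}\chi^2_{l+q+2}$ and $b_l\sim e^{-h_l}\chi^2_l$. Then $\tilde{\mathbb E}a_j^{-1}\le1/j$, and for $l\le j$,
$$\tilde{\mathbb E}\frac{b_l}{a_l}=\frac{le^{-2h_l}}{l+q}\le\frac1{1+q/j+2h_j}.$$
Summing the geometric series in (3) gives $\tilde{\mathbb E}T\le t+O(\log m)$. Therefore $\tilde P(T\le(1+2\varepsilon)t)\ge\varepsilon/2$.

The log likelihood ratio $\log(d\tilde P/dP)$ is the sum over $l$ of
$$\log\frac{a_l}{l+q}-\frac{q+2}2h_l+\frac{a_l}2(1-e^{-h_l})+\frac{b_l}2(1-e^{h_l}),$$
where we include an unused variable $b_m$. Under $\tilde P$ this term has mean $lh_l^2/2+O(lh_l^4+qh_l^2+h_l+1/l)$ and variance $O((l+q)h_l^2+1/l)$.

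We have $h_l\le\min\{1,(l_0/l)^{2/3}\}$ with $l_0=m^{1/4+o(1)}$. The errors in the means therefore sum to at most $m^{3/4+o(1)}$, and the total variance is $O(k^2)$. By Chebyshev's inequality and (4), the log likelihood ratio is at most $k^2(I+O(\varepsilon))$ outside an event of $\tilde P$-probability $\varepsilon/4$. Thus
$$P(T\le(1+2\varepsilon)t)\ge\tfrac\varepsilon4\,e^{-k^2(I+O(\varepsilon))}.$$
Changing $c$ by $O(\varepsilon)$ absorbs the factor $1+2\varepsilon$. $\square$

### A.2 A selection principle

From now on $k=\sqrt L$. If $n=p+O(k)$, then $\log\binom Nn=L+O(k\log N)=(1+o(1))L$. Let $M$ be an $n\times p$ standard Gaussian matrix, write $P(A)=P(M\in A)$, and let $\mathbb E_j$ denote conditional expectation given the first $j$ rows. Norms of functions are Gaussian $L^2$ norms.

**Proposition A.2.** *Assume (G) and (P), and let $n=p+O(k)$. Let $A\subset\mathbb R^{n\times p}$ be Borel sets invariant under left multiplication by orthogonal matrices. Suppose that:*

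*(a) $P(A)\ge e^{-(1-\varepsilon)L}$ for some fixed $\varepsilon>0$;*

*(b) for each fixed $\delta\in(0,1/2)$ and all large $p$, $\|\mathbb E_{\lceil(1-\delta)n\rceil}\mathbf 1_A\|^2\le P(A)^2\exp(p^{0.96})$.*

*Then with high probability some $X_S$ with $|S|=n$ lies within Frobenius distance $1/p$ of $A$.*

Condition (b) is too weak for the usual second moment method. We will replace $\mathbf 1_A$ by a signed function with nearly the same support and very small components of low positive degree. Two lemmas are needed.

Let $\mathcal L=-\Delta+z\cdot\nabla$ be the Ornstein–Uhlenbeck operator. Write $f=\sum_df_d$ for the Hermite decomposition, so that $\mathcal Lf_d=df_d$.

**Lemma A.3.** *Let $f\in L^2$ be a function on $\mathbb R^{n\times p}$ invariant under left multiplication by orthogonal matrices. Then $f_d=0$ for odd $d$, and for $j\le n$,*
$$\|\mathbb E_jf_{2l}\|^2\le\|f_{2l}\|^2\prod_{i=0}^{l-1}\frac{j+2i}{n+2i}.$$

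*Proof.* Identify $f_d$ with a tensor in $(\mathbb R^n)^{\otimes d}\otimes(\mathbb R^p)^{\otimes d}$. Then $\mathbb E_j$ acts as $\Pi^{\otimes d}\otimes I$, where $\Pi$ projects onto the first $j$ coordinates. Expanding in a basis of the second factor, it suffices to treat orthogonally invariant tensors in $(\mathbb R^n)^{\otimes d}$. These vanish for odd $d$. For $d=2l$ they are spanned by the tensors associated with pairings of $\{1,\dots,2l\}$.

Let $\mathcal G(z)$ be the matrix indexed by pairings whose entry is $z$ raised to the number of loops formed by the two pairings. The pairing tensors have Gram matrix $\mathcal G(n)$, and their projections have Gram matrix $\mathcal G(j)$. By Collins and Matsumoto (2009), or Section 3 of Zinn-Justin (2009),
$$\mathcal G(z)=\sum_{\kappa\vdash l}\Big(\prod_{(u,v)\in\kappa}(z+2v-u-1)\Big)P_\kappa,$$
where the $P_\kappa$ are mutually orthogonal projections independent of $z$.

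If $\kappa$ has more than $j$ rows, its eigenvalue at $z=j$ is zero. Otherwise all factors are positive. Listing the boxes row by row, box number $i+1$ has $2v-u-1\le2i$. The ratio of the eigenvalues at $j$ and $n$ is therefore at most the stated product. $\square$

**Lemma A.4.** *Fix $\theta\in(0,1)$. For every sufficiently large integer $D$ and every $\rho\in(0,1]$, there is $\varphi:\{0,1,\dots\}\to\mathbb R$ with*
$$\varphi(0)=1,\qquad\varphi(d)^2\theta^d\le4\theta^D\ \ (d\ge1),\qquad\sup|\varphi|\le2e^2(2D/\rho)^{2D},$$
*and with the following property. If $f\in L^2$ vanishes outside $A$, then $\varphi(\mathcal L)f$ vanishes almost everywhere outside the closed $\rho$-neighbourhood of $A$.*

*Proof.* Let $\omega=\sqrt\theta$. The rational function
$$1-\omega^{D+1}\Big(\frac{\omega-z}{1-\omega z}\Big)^{D+1}$$
vanishes at infinity, and its only pole is at $1/\omega$, of order $D+1$. By partial fractions, its Taylor coefficients are $Q(d)\omega^d$ for a polynomial $Q$ of degree at most $D$.

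We have $Q(0)=1-\omega^{2D+2}\in[1/2,1]$. The fraction in parentheses has modulus one on the unit circle, so $|Q(d)|\le\omega^{D+1-d}$ for $d\ge1$. In particular $|Q|\le1$ on $\{0,\dots,D\}$. Newton's interpolation formula then gives $|Q(d)|\le\sum_{i\le D}2^i\binom di\le e^2d^D$ for $d\ge1$. With $\eta=\rho/(2D)$, the function
$$\varphi(d)=\frac{Q(d)}{Q(0)}\Big(\frac{\sin(\eta\sqrt d)}{\eta\sqrt d}\Big)^{2D}$$
has the three required numerical properties.

For the support property, first let $f$ be a polynomial and set $w=\sin(s\sqrt{\mathcal L})\mathcal L^{-1/2}f$. It solves $w_{ss}=-\mathcal Lw$ with $w(0)=0$ and $w_s(0)=f$. Consider the Gaussian integral of $w_s^2+|\nabla w|^2$ over a shrinking ball $B(z,a-s)$. Its derivative in $s$ is the Gaussian-weighted boundary integral of $2w_s\partial_\nu w-w_s^2-|\nabla w|^2$, which is nonpositive. Hence
$$\|\cos(s\sqrt{\mathcal L})f\|_{L^2(B(z,a-s))}\le\|f\|_{L^2(B(z,a))}.$$
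By density this holds for all $f\in L^2$. So $\eta^{-1}\int_0^\eta\cos(s\sqrt{\mathcal L})\,ds$ enlarges supports by at most $\eta$, and its $2D$-th power enlarges them by at most $\rho$. That power maps $L^2$ into the domain of $Q(\mathcal L)$. Finally, $Q(\mathcal L)$ is a differential operator and does not enlarge supports. $\square$

*Proof of Proposition A.2.* For a given $S$, the number of $S'$ with $|S\cap S'|>(1-2\delta)n$ is at most $(eN/(2\delta n))^{4\delta n}$. Since $L\asymp p\log(eN/p)$, we can fix $\delta$ so that this is at most $e^{\varepsilon L/2}$.

Apply Lemma A.4 with $\theta=\sqrt{1-\delta/2}$, $D=\lceil p^{0.98}\rceil$ and $\rho=1/p$. Then $\sup|\varphi|\le e^{o(p)}$. Put
$$f=\frac{\mathbf 1_A}{P(A)},\qquad g=\varphi(\mathcal L)f,\qquad U=\binom Nn^{-1}\sum_{|S|=n}g(X_S).$$
We have $\mathbb EU=1$, and $U=0$ almost surely on the event that the conclusion fails. It therefore suffices to show that $\operatorname{Var}U\to0$.

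Pairs with overlap above $(1-2\delta)n$ contribute at most
$$\binom Nn^{-1}e^{\varepsilon L/2}\,\frac{\sup\varphi^2}{P(A)}\le e^{-\varepsilon L/2+o(L)}.$$

Now let $|S\cap S'|=j\le(1-2\delta)n$. Put $n_1=\lceil(1-\delta)n\rceil$ and $h=\mathbb E_{n_1}f$, an orthogonally invariant function of $n_1$ rows. The function $g$ is symmetric in the rows, and conditional expectation preserves Hermite degree. By Lemma A.3 applied to $h$,
$$\operatorname{Cov}(g(X_S),g(X_{S'}))=\sum_{d\ge1}\varphi(d)^2\|\mathbb E_jh_d\|^2\le\sum_{d\ge1}\varphi(d)^2\theta^{\min(d,n)}\|h_d\|^2.$$
Here we used $(j+2i)/(n_1+2i)\le1-\delta/2$ for $2i\le n$.

For $d\le n$ the coefficient is at most $4\theta^D$ by Lemma A.4. For $d>n$ it is at most $e^{o(p)}\theta^n\le4\theta^D$. By (b), the covariance is at most $4\theta^D\exp(p^{0.96})$, which tends to zero. $\square$

### A.3 Completion of the proof

Theorem 4.1 follows from (1) and Theorem 4.2 with $n=p$. Since $p/k\to\infty$, the bias is negligible in Theorem 4.2. Put $q=|n-p|$.

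For fixed $c>c_x$, Lemma A.1 and a union bound show that, with high probability, every $S$ of size $n$ has $T(X_S)>\tau(q/k,c)\min(n,p)/k$. Letting $c\downarrow c_x$ proves the lower bound.

For the upper bound, fix $0<c<c_x$ and set
$$\zeta=p^{-1/20},\qquad t=\tau(q/k,c)\,p/k,\qquad I=I(q/k,c),$$
$$A=\{M:\ T(M)\le t,\ s_{\min}(M)^2\ge\zeta\},$$
where $s_{\min}$ is the $\min(n,p)$-th singular value. A matrix within distance $1/p$ of $A$ has $T\le(1+o(1))t$. It is therefore enough to verify the hypotheses of Proposition A.2 and then let $c\uparrow c_x$.

*Condition (a).* The smaller Gram matrix $W$ of $M$ has density proportional to $(\det W)^{(q-1)/2}e^{-\operatorname{tr}W/2}$. The translation $W\mapsto W+\zeta I$ maps $\{\operatorname{tr}W^{-1}\le t\}$ into the event $A$. On that set it multiplies the density by at least $e^{-\zeta(p+t)/2}$. Lemma A.1 gives
$$P(A)\ge e^{-L(I+O(\zeta))}.\tag{5}$$
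Since $I(x,c)<1$, condition (a) holds.

*Condition (b).* Let $Y$ be the first $j=\lceil(1-\delta)n\rceil$ rows of $M$, and let $m=p-j$, so that $m\asymp p$. In an orthonormal basis adapted to the row space and kernel of $Y$,
$$M=\begin{pmatrix}Y_1&0\\Z&G\end{pmatrix}.$$
Given $Y$, the blocks $Z$ and $G$ are independent standard Gaussian matrices. The block $G$ is $(n-j)\times m$, so its dimensions differ by $q$.

Put $\Gamma=Y_1^\top Y_1+Z^\top(I-GG^+)Z$. Then
$$T(M)=\operatorname{tr}\Gamma^{-1}+T(G)+\|G^+Z\Gamma^{-1/2}\|_F^2,\qquad\|G^+\|_{\rm op}\le\|M^+\|_{\rm op}.\tag{6}$$
For $n\ge p$ this follows by block inversion of $M^\top M$. For $n\le p$ we have $GG^+=I$, and it follows from
$$M^+=\begin{pmatrix}Y_1^{-1}&0\\-G^+ZY_1^{-1}&G^+\end{pmatrix}.$$

The inverse Wishart moments are
$$\mathbb E\operatorname{tr}(YY^\top)^{-1}=\frac j{m-1},\qquad\mathbb E\operatorname{tr}(YY^\top)^{-2}=\frac{j(p-1)}{m(m-1)(m-3)}=O(1/p).$$
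Thus $\operatorname{tr}(YY^\top+\zeta pI)^{-1}$ has mean at least $j/m-O(\zeta)$. As a function of $Y$ it is Lipschitz with constant $\sqrt p\,(\zeta p)^{-3/2}$. By Gaussian concentration, it is at least $j/m-O(\zeta)$ except with probability $e^{-p^{7/4}/2}$. Fix a $Y$ for which this bound holds.

Let $y_l$ be the eigenvalues of $(\Gamma+\zeta pI)^{-1}$. Since $\Gamma-Y_1^\top Y_1$ has rank at most $q$ and $q/(\zeta p)=O(\zeta)$,
$$\sum y_l\ge j/m-O(\zeta),\qquad\sum y_l^2\le1/(\zeta^2p).$$
Let $g_i$ be the squared singular values of $G^+$. By (6), the event $A$ requires $\sum g_i^2\le t/\zeta$.

Given $Y$ and $G$, the matrix $G^+Z$ is independent of $\Gamma$. Conditionally on $(Y,G,\Gamma)$, the last term in the formula for $T(M)$ therefore stochastically dominates $\sum g_iy_l\gamma_{il}^2$, with independent standard normals $\gamma_{il}$. Applying (2) with $z=\zeta^5pt=p^{5/4+o(1)}$, and then Lemma A.1, gives
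$$P(A\mid Y)\le e^{-z}+P\Big(T(G)\big(p/m-O(\zeta)\big)\le(1+2\zeta)t\Big)\le e^{-L(I-O(\zeta))}.$$
Together with (5), and since $e^{-p^{7/4}/2}=o(P(A)^2)$, this yields
$$\|\mathbb E_j\mathbf 1_A\|^2\le P(A)^2e^{O(\zeta L)}.$$
As $\zeta L=p^{0.95+o(1)}$, condition (b) holds. $\square$

## B Proof of Theorem 4.3

For an invertible $p\times p$ matrix $M$, let $\mu_i$ be the eigenvalues of $(p/k^2)M^\top M$, and define
$$g_M(y)=\frac1k\sum_{i=1}^p\frac1{\mu_i+y}.$$
Then $g_M(0)=kT(M)/p$. By Theorem 4.1 and (1), there is a deterministic sequence $\varepsilon_p\to0$ such that, with high probability, $X_{S_p^\pi}$ belongs to
$$\mathcal A=\{M:|g_M(0)-\Phi(0)|\le\varepsilon_p\}.$$
For standard Gaussian $M$ and fixed $t>0$, Lemma A.1 with $x=0$ reads
$$\log P(g_M(0)\le t)=-L\Big(\frac{27}{64t^2}+o(1)\Big).\tag{7}$$
At $t=\Phi(0)$ the rate $27/(64t^2)$ has value $1$ and derivative $-2c_0^3$. In particular $P(\mathcal A)\le e^{-L+o(L)}$.

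### Step 1: the spectrum of an optimal submatrix

Define
$$g(y)=\frac{w+2c_0}{(w+c_0)^2}\quad\text{with }w=\sqrt{y+c_0^2},\qquad\Xi(y,z)=\frac{y^2z^2-y}2+2c_0^3(\Phi(0)-z).$$
Substitution shows that $\Xi(y,g(y))=0$ and $g(0)=\Phi(0)$. For $y\in(0,1]$, the function $\Xi(y,\cdot)$ is strictly decreasing on $[0,1]$, so $g(y)$ is its only zero there.

For Gaussian $M$, the density of $(\mu_i)$ is proportional to
$$\prod_{i<j}|\mu_i-\mu_j|\prod_i\mu_i^{-1/2}e^{-k^2\mu_i/(2p)}.$$
Fix $y\in(0,1]$, $z\in[0,1]$ and a small $h\ne0$. Consider the event $\mathcal E=\mathcal A\cap\{|g_M(y)-z|\le|h|\}$ and the injective map
$$\mu_i\mapsto\mu_i(1+hu_i),\qquad u_i=\frac y{\mu_i+y}.$$
It multiplies $\mu_i-\mu_j$ by $1+hu_iu_j$ and has Jacobian $\prod(1+hu_i^2)$. On $\mathcal E$ we have $\sum u_i=kyg_M(y)=O(k)$ and $\sum\mu_iu_i=yp-O(k)$. The density times the Jacobian is therefore multiplied by
$$\exp\Big\{L\Big(h\,\frac{y^2z^2-y}2+O(h^2)+o(1)\Big)\Big\}.$$

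Since $u_i/\mu_i=1/\mu_i-1/(\mu_i+y)$, the new value of $g_M(0)$ is $\Phi(0)-h(\Phi(0)-z)+O(h^2)+o(1)$. Applying (7) to the image of $\mathcal E$ gives
$$P(\mathcal E)\le\exp\big\{-L\big(1+h\,\Xi(y,z)-O(h^2)-o(1)\big)\big\}.$$

Suppose that $|z-g(y)|\ge\delta$. Choose $h$ with the sign of $\Xi(y,z)$, and with $|h|$ small depending only on $y$ and $\delta$. Then $P(\mathcal E)\le e^{-(1+\alpha)L}$ for some $\alpha>0$. Take a union bound over a finite grid of $z$ and over all $e^L$ square submatrices. With high probability, every square submatrix in $\mathcal A$ satisfies $|g_M(y)-g(y)|\le\delta$.

A diagonal argument now gives deterministic sets $\mathcal A'\subset\mathcal A$, defined through singular values, such that $X_{S_p^\pi}\in\mathcal A'$ with high probability and
$$\sup_{M\in\mathcal A'}|g_M(y)-g(y)|\to0\tag{8}$$
for every rational $y\in[0,1]$. The functions $g_M$ are analytic and uniformly bounded on $\operatorname{Re}y>0$. By Vitali's theorem, (8) holds for every $y\ge0$.

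### Step 2: adding or removing rows

Fix $x>0$ and put $q=\lfloor xk\rfloor$. Condition a Gaussian $M$ on its singular values, with $M\in\mathcal A'$. Let $\Lambda=\operatorname{diag}(1/(k\mu_i))$, so that $\operatorname{tr}\Lambda\le1$. With $\Omega$ a $p\times q$ standard Gaussian matrix, define
$$F_\eta(\Lambda)=\operatorname{tr}(\Lambda^{-1}+\Omega\Omega^\top/\eta)^{-1},\qquad F_0=\lim_{\eta\downarrow0}F_\eta.$$
This is nondecreasing in $\eta$. By orthogonal invariance, the value of $kT/p$ after adding $q$ independent Gaussian rows has the law of $F_{k/p}(\Lambda)$. After removing $q$ specified rows it has the law of $F_0(\Lambda)$. Indeed, $F_0$ is the inverse trace of the compression of $\Lambda^{-1}$ to $\ker\Omega^\top$.

We claim that for each $\delta>0$ there is $\alpha>0$ such that, for large $p$ and uniformly on $\mathcal A'$,
$$P\big(|F_\eta(\Lambda)-\Psi(x)|>\delta\big)\le e^{-\alpha L}\qquad\text{for }\eta\in\{0,k/p\}.\tag{9}$$

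*Truncation.* Replace each $\mu_i$ by $\max(\mu_i,b)$, and call the resulting matrix and function $\Lambda_b$ and $g_b$. By (8),
$$\Delta_b:=\frac1k\sum_{\mu_i<b}\frac1{\mu_i}\le2\big(g(0)-g(b)\big)+o(1),$$
which is small when $b$ is small. Clearly $|g_b-g_M|\le\Delta_b$ on $[0,\infty)$. We also have
$$0\le F_\eta(\Lambda)-F_\eta(\Lambda_b)\le\Delta_b.\tag{10}$$
To see this, suppose that $\ell$ of the $\mu_i$ were changed. By interlacing, the difference is at most the sum of the $\ell$ largest eigenvalues of $(\Lambda^{-1}+\Omega\Omega^\top/\eta)^{-1}$. That matrix is bounded above by $\Lambda$.

*Concentration.* Fix $b,\eta>0$. Constants may now depend on $b,\eta,x$. Put
$$Z=\Lambda_b^{1/2}\Omega,\qquad Q=(ZZ^\top+\eta I)^{-1},\qquad J=\frac\eta k\operatorname{tr}(Z^\top Z+\eta I)^{-1}.$$
Since $\|\Lambda_b\|_{\rm op}\le1/(kb)$,
$$F_\eta(\Lambda_b)=\eta\operatorname{tr}(\Lambda_bQ),\qquad0\le F_\eta(\Lambda_b)-F_0(\Lambda_b)\le J/b.\tag{11}$$
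The gradients of $F_\eta(\Lambda_b)$ and $J$ with respect to $\Omega$ are
$$-2\eta\Lambda_b^{1/2}Q\Lambda_bQZ\qquad\text{and}\qquad-\frac{2\eta}k\Lambda_b^{1/2}Z(Z^\top Z+\eta I)^{-2}.$$
Both have Frobenius norm $O(1/k)$, because $Z$ has rank $q=O(k)$. A fixed deviation of either variable from its mean therefore has probability at most $e^{-\alpha L}$ for some $\alpha>0$.

*Means.* Put $f=\mathbb EF_\eta(\Lambda_b)$, $\kappa=q\eta/(\eta+f)$ and $\bar Q=(\kappa\Lambda_b+\eta I)^{-1}$. Let $z_i$ be the columns of $Z$, and let $Q_i$ be the resolvent with $z_i$ omitted. The resolvent identity and the Sherman–Morrison formula give
$$\operatorname{tr}\Lambda_b(\bar Q-Q)=\sum_{i=1}^q\frac{z_i^\top Q_i\Lambda_b\bar Qz_i}{1+z_i^\top Q_iz_i}-\kappa\operatorname{tr}(\Lambda_bQ\Lambda_b\bar Q),\qquad J=\frac1k\sum_{i=1}^q\frac1{1+z_i^\top Q_iz_i}.$$
We have $\operatorname{tr}\Lambda_b^2=O(1/k)$, and $Q_i-Q$ has rank one and norm at most $1/\eta$. The variance formula for Gaussian quadratic forms and the concentration above give, with errors measured in $L^2$,
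$$z_i^\top Q_iz_i=f/\eta+O(k^{-1/2}),\qquad z_i^\top Q_i\Lambda_b\bar Qz_i=\operatorname{tr}(\Lambda_bQ\Lambda_b\bar Q)+O(k^{-3/2}).$$
The last trace is $O(1/k)$. Taking expectations,
$$f=g_b\Big(\frac x{\eta+f}\Big)+o(1),\qquad\mathbb EJ=\frac{x\eta}{\eta+f}+o(1).\tag{12}$$

Thus $y=x/(\eta+f)$ satisfies $y(\eta+g_b(y))=x+o(1)$, and the left side is an increasing function of $y$. Writing $v=w+c_0$, we have
$$yg(y)=v-c_0-\frac{2c_0^2}v,\qquad g(y)=\frac{v+c_0}{v^2}.$$
So $yg(y)$ increases strictly from $0$ to $\infty$, and its solution $y_*$ at level $x$ satisfies $x/y_*=g(y_*)=\Psi(x)$.

Apply (8) at two points on either side of $y_*$. For all sufficiently small $b$ and $\eta$, and then large $p$, monotonicity traps $y$ between them. Hence $f=x/y-\eta$ is as close to $\Psi(x)$ as we wish. Choose $b$ first, so that $\Delta_b$ is also small. Then choose $\eta$ so that $\mathbb EJ/b$ is small, which (12) permits. Since $k/p\to0$, concentration together with (10) and (11) proves (9).

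### Step 3: all orders at once

There are at most $e^LN^q=e^{L+o(L)}$ nested pairs $(S_p,S_{p+q})$, and likewise for $(S_{p-q},S_p)$. Call a pair bad if its square member belongs to $\mathcal A'$ and its other member has $|kT/p-\Psi(x)|>\delta$. By (7) and (9), each pair is bad with probability at most $e^{-(1+\alpha)L+o(L)}$. With high probability there is no bad pair.

This proves convergence at $n=p\pm\lfloor xk\rfloor$ for each fixed $x>0$, and the case $x=0$ is already known. The variance is monotone on each side of $p$, while $\Psi$ is continuous and decreases to zero. A finite grid of values of $x$ therefore gives convergence uniformly in $n$. The rescaled bias is $O(k/p)$.

Finally, let $x>0$. Since $I(x,c)\le3c^2/4$, we have $c_x\ge c_0$. Hence
$$\frac1{\Phi(x)}\ge\frac1{\tau(x,c_0)}=x+c_0+\frac{c_0^2}{x+3c_0},\qquad\frac1{\Psi(x)}=x+\frac{2c_0^2}v+\frac{c_0^2}{v+c_0}.$$
Using $x=v-c_0-2c_0^2/v$ and $v>2c_0$, we obtain
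$$\frac1{\Phi(x)}-\frac1{\Psi(x)}\ge\Big(c_0-\frac{2c_0^2}v\Big)\Big(1-\frac{c_0^2}{(v+c_0)(x+3c_0)}\Big)>0.\qquad\square$$

## C Proof of Theorem 4.4 and Theorem 4.5

Let $M$ be an invertible $p\times p$ matrix and $m\le p$. Split its rows into blocks $M_a$ of sizes $m_a\in[m,2m]$. Let $P_a$ be the projection onto the orthogonal complement of the rows outside block $a$, which has rank $m_a$. The diagonal blocks of $(MM^\top)^{-1}$ are $(M_aP_aM_a^\top)^{-1}$. The arithmetic–harmonic mean inequality, applied to their $p$ eigenvalues, gives
$$T(M)\ge\frac{p^2}{\sum_a\|M_aP_a\|_F^2}.\tag{13}$$

**Theorem 4.4(i).** For Gaussian $M$, the variable $\|M_aP_a\|_F^2$ is $\chi^2$ with $m_a^2$ degrees of freedom. It exceeds $4m_a^2$ with probability at most $e^{-m^2/2}$.

Take $m=\lceil2\sqrt{p\log N}\rceil$, which is at most $p$ for large $p$. A union bound over at most $pN^p$ blocks shows that, with high probability, the denominator in (13) is at most $8mp$ for every square submatrix. Hence
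$$T(X_S)\ge\frac p{8m}\ge\frac1{17}\sqrt{\frac p{\log N}}$$
for all $|S|=p$. The last assertion follows from $R(\emptyset)=r^2$.

**Theorem 4.4(ii).** Form $p$ disjoint groups of $\lfloor N/p\rfloor$ rows. From group $i$, select the row with the largest $i$-th coordinate, and let $M$ be the resulting square matrix. With high probability all its diagonal entries are at least $(1-o(1))\sqrt{2\log N}$. Its off-diagonal entries are still independent standard normals, and form a matrix of norm at most $(2+o_P(1))\sqrt p$. Therefore $s_{\min}(M)^2\ge\sigma^2p/r^2$ with high probability.

Put these rows first, and let $W_n$ be the Gram matrix of the first $n\le p$ of them. The matrix $W_n^{-1}-(W_{n-1}^{-1}\oplus0)$ is positive semidefinite of rank one and is bounded above by $W_n^{-1}$. Its trace is thus at most $s_{\min}(M)^{-2}$. Each of the first $p$ steps raises the variance by at most $r^2/p$ and lowers the averaged bias by exactly $r^2/p$. After step $p$, the bias is zero and the variance is nonincreasing.

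**Theorem 4.5.** Since the entry law has no atoms, all square submatrices are almost surely invertible. Put $K=p^{1/6}$ and write $X=X'+X''$, where $X'_{ij}$ is $X_{ij}\mathbf 1\{|X_{ij}|\le K\}$ minus its mean. The finite fourth moment gives $\operatorname{Var}X''_{ij}=o(K^{-2})$. Hence $\|X''\|_F^2=o_P(p^{5/3})$.

Fix a square submatrix $M=M'+M''$ and condition on its rows outside block $a$. Then $\|M'_aP_a\|_F$ has mean at most $m_a$. It is a convex 1-Lipschitz function of independent variables lying in intervals of length $2K$. Such a function exceeds its mean by $u$ with probability at most $e^{-u^2/(8K^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).

Take $m=\lceil4\sqrt C\,p^{2/3}\rceil$, so that $m^2/(8K^2)\ge2N$. A union bound over at most $p2^N$ blocks shows that, with high probability, every square submatrix satisfies
$$\sum_a\|M_aP_a\|_F^2\le2\sum_a4m_a^2+2\|X''\|_F^2\le17mp.$$
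By (13), $T(X_S)\ge p/(17m)$ for all $|S|=p$, and (1) completes the proof. $\square$
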